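\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,dsfont}

\newcommand{\vet}[1]{\mathbf{#1}}
\newcommand{\A}{\vet{A}}
\newcommand{\D}{\vet{D}}
\newcommand{\I}{\vet{I}}
\newcommand{\e}{\vet{e}}
\newcommand{\one}{\mathds{1}}
\newcommand{\PP}{\mathds{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\DL}{\boldsymbol{\Delta}}
\newcommand{\pf}{\noindent\emph{Proof}: }
\newcommand{\eop}{\hfill$\blacksquare$\par\medskip}
\newcommand{\eod}{\hfill$\diamond$}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Switched Deformed Consensus Reconstructs the Giant Component\\ of $G(n,c/n)$, and Almost Every Graph, in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

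\begin{document}
\maketitle

\begin{abstract}
This paper studies the inverse problem for the discrete-time deformed consensus protocol. A supervisor switches the parameter $s$ between $1$ and $-1$, one agent is excited and read exactly, and the communication graph is to be recovered up to isomorphism. We show that $O(n^2)$ adaptively chosen experiments and polynomial time suffice, with probability tending to one, for the giant component of the random graph $G(n,c/n)$, for every fixed $c>1$. Switching is necessary here: any method based on the responses and spectra at constant values of $s$ fails with probability tending to one. A second algorithm reconstructs almost every graph on $n$ vertices from the same experiments, again in polynomial time.
\end{abstract}

\section{Introduction}

The behavior of a consensus network is governed by its communication graph~\cite{OM}, and it is natural to ask how much of the graph can be read from that behavior. Exact identification methods typically use measurements from all the agents~\cite{SZ,WTC}. With few sensors one obtains spectral information, and must then search among the graphs compatible with it~\cite{NM}. Whether the spectrum singles out a typical graph is a well-known question of van Dam and Haemers~\cite{DH}. Xiang~\cite{X1} has recently proved that almost every graph is determined by the adjacency spectra of the graph and of its complement.

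Two obstacles separate such theorems from network identification. First, uniqueness does not say how to find the graph, and we know of no polynomial-time method that recovers a typical graph from these spectra. Second, uniqueness fails at bounded average degree, the usual regime for multi-agent systems. A sparse random graph contains hanging trees that can be exchanged without affecting the spectrum~\cite{Sc,VV}.

Morbidi~\cite{Mo} introduced the \emph{deformed consensus protocol}, which depends on a real parameter $s$ broadcast to all the agents. He proposed that a supervisor switch this parameter over time, and asked for a graph-theoretical account of the protocol's behavior. This paper shows that, on random networks, switching removes both obstacles: the behavior of a single agent contains the whole graph, in a form that can be decoded efficiently. Given exact readings, we prove the following.
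\begin{itemize}
\item For every fixed $c>1$, the giant component of $G(n,c/n)$ can be reconstructed in polynomial time from the switched responses of any one of its agents, with probability tending to one (Theorem~\ref{Th:sparse}).
\item For the same graphs, this is impossible from the responses at constant $s$, even with all values of $s$ and unlimited computation (Theorem~\ref{Th:const}).
\item Almost every graph on $n$ vertices can be reconstructed in polynomial time from the switched responses of any one agent (Theorem~\ref{Th:dense}).
\end{itemize}

By classical realization theory~\cite{Is,Su}, the experiments give the action of the adjacency and degree matrices on a subspace, in an unknown basis. The difficulty is to find the vertices. Graphs for which these two matrices are simultaneously similar were studied by Godsil and Sun~\cite{GS}, and the algebra that the two matrices generate by Lu and Li~\cite{LL}. McKay~\cite{MK} showed that the pair, up to similarity, determines a tree, and our first step adapts the removal of leaves behind that result. The matrices in~\cite{X2}, whose spectra determine almost every graph, are built with entrywise products, which the protocol does not supply.

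In the sparse case we isolate a set of \emph{landmark} vertices, using the fact that the inverse of the deformed Laplacian counts non-backtracking walks~\cite{GHN}. We then describe the other vertices by their distances to the landmarks. This description comes from inverse boundary problems~\cite{KKL}, and distances between given participants were used in~\cite{AHK} to reconstruct sparse random graphs approximately. Here the landmarks must be produced from one sensor, and the reconstruction is exact. In the dense case we start from the vertices of highest degree, as in~\cite{BES}, and recover the entrywise product by a linearization known in blind separation of binary signals~\cite{Ve}.

Sect.~\ref{Sec:prel} collects the notions and known results that we use. Sect.~\ref{Sec:main} states and proves the three theorems. Sect.~\ref{Sec:ext} gives two extensions, and Sect.~\ref{Sec:concl} discusses what remains open.

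\section{Preliminaries}\label{Sec:prel}

Throughout, $\G$ is a connected simple undirected graph with at most $n$ vertices, adjacency matrix $\A$ and degree matrix $\D$. We write $\e_u$ for the coordinate vector of vertex $u$, $\one$ for the vector of ones, and $\ell=\log n$. In $G(n,p)$ the edges are present independently with probability $p$. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$.

\begin{definition}[Deformed Laplacian and Perron matrix]
For real $s$, set~\cite{Mo}
$$
\DL(s)=(\D-\I)s^2-\A s+\I,\qquad \PP(s)=\I-\epsilon\,\DL(s).
$$
We use the step-size $\epsilon=1/n$.\eod
\end{definition}

A walk is \emph{non-backtracking} if no step reverses the preceding one.

\begin{property}[Non-backtracking walks]\label{Pr:nb}
Let the vector $\vet{w}_k$ count, by endpoint, the non-backtracking walks of length $k$ from a vertex $y$. Then, as formal power series,
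$$
\DL(s)\sum_{k\ge0}\vet{w}_k s^k=(1-s^2)\,\e_y .
$$
If the walks whose first step goes to a given neighbor $y^-$ are excluded, the right-hand side becomes $\e_y-s\,\e_{y^-}$.\eod
\end{property}

Indeed, extending a walk by one step gives $\A\vet{w}_k=\vet{w}_{k+1}+(\D-\I)\vet{w}_{k-1}$ for $k\ge2$, and the first three coefficients are checked directly (cf.~\cite{GHN}).

\begin{definition}[Core, colors and kernel]
The \emph{core} of $\G$ is obtained by repeatedly deleting the vertices of degree one. Each core vertex is the root of a \emph{hanging tree}, formed with the deleted vertices attached to it. Its \emph{color} consists of its degree in the core and the isomorphism type of this rooted tree.

The \emph{kernel} $\Gamma$ is the multigraph whose vertices are those of core degree at least three, and whose edges are the paths between them, possibly closed, with all interior vertices of core degree two. The \emph{length} of a kernel edge is the length of its path.\eod
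\end{definition}

We denote by $d(\cdot,\cdot)$ the distance in $\Gamma$, in which every kernel edge counts as one. Loops and pairs of parallel edges count as cycles of $\Gamma$.

\begin{property}[Structure of the giant component]\label{Pr:dlp}
Fix $c>1$, and let $\mu<1$ satisfy $\mu e^{-\mu}=ce^{-c}$. Consider the following model~\cite[Th.~1]{DLP}.
\begin{enumerate}
\item Let $\Lambda$ be Gaussian with mean $c-\mu$ and variance $1/n$. Draw $n$ independent Poisson$(\Lambda)$ numbers, conditioned on those that are at least three having an even sum. Take the latter as degrees, and form the kernel by pairing the half-edges uniformly at random.
\item Give the kernel edges independent lengths, equal to $t\ge1$ with probability $(1-\mu)\mu^{t-1}$.
\item Attach to every vertex an independent Galton--Watson tree with Poisson$(\mu)$ offspring.
\end{enumerate}
Any set of graphs whose probability tends to zero in this model also has probability tending to zero for the giant (largest) component of $G(n,c/n)$.\eod
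\end{property}

\begin{property}[McKay's trees]\label{Pr:mckay}
There are non-isomorphic rooted trees $\mathcal T_1,\mathcal T_2$, given by two choices of root in one tree, for which the principal submatrices of $\lambda\I-\A+t\D$ obtained by deleting the root have the same determinant, identically in $\lambda$ and $t$ (see~\cite{MK}, and the proof of Lemma~3.1 in~\cite{GS}).\eod
\end{property}

\section{Network reconstruction}\label{Sec:main}

\subsection{Problem formulation}

Consider the switched protocol
\begin{equation}\label{Eq:prot}
\vet{x}(k+1)=\PP(s_k)\,\vet{x}(k),\qquad s_k\in\{1,-1\}.
\end{equation}
The value $1$ gives standard consensus, and the value $-1$ replaces the Laplacian $\D-\A$ with the signless Laplacian $\D+\A$. For a word $\sigma=(s_0,\ldots,s_{k-1})$, let $\PP_\sigma=\PP(s_{k-1})\cdots\PP(s_0)$. An \emph{experiment} at agent $v$ runs~(\ref{Eq:prot}) from $\vet{x}(0)=\e_v$ and returns the final state of that agent, namely the rational number
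$$
y(\sigma)=\e_v^T\,\PP_\sigma\,\e_v .
$$

\begin{problem}\label{Pb}
Given $n$, compute a graph isomorphic to $\G$ from $O(n^2)$ adaptively chosen experiments at one agent, each of at most $2n$ steps, with a number of bit operations polynomial in $n$.\eod
\end{problem}

\begin{theorem}[Bounded average degree]\label{Th:sparse}
There is a deterministic algorithm with the following property. For every fixed $c>1$, w.h.p.\ it solves Problem~\ref{Pb} on the giant component of $G(n,c/n)$, for every choice of the agent in that component.
\end{theorem}

\begin{theorem}[Switching is necessary]\label{Th:const}
Fix $c>1$, let $\G$ be the giant component of $G(n,c/n)$, and let $v$ be its vertex of smallest label. Suppose that an estimator is given the spectrum of $\DL(s)$ and the responses $\e_v^T\PP(s)^k\e_v$, for all real $s$ and all $k$. Then the probability that it returns a graph isomorphic to $\G$ tends to zero.
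\end{theorem}

\begin{theorem}[Almost every graph]\label{Th:dense}
There is a deterministic algorithm that w.h.p.\ solves Problem~\ref{Pb} on $G(n,1/2)$, for every choice of the agent.
\end{theorem}

\begin{example}
Exceptions are unavoidable. The Shrikhande graph and the $4\times4$ rook's graph are non-isomorphic strongly regular graphs with the same parameters. For both, $\D=6\,\I$ and the numbers $\e_v^T\A^k\e_v$ depend only on those parameters. Hence no experiment distinguishes them.\eod
\end{example}

Both algorithms begin with the following standard step, which is the only one that uses experiments. Let $\mathcal M$ be the span of all the vectors $\PP_\sigma\e_v$.

\begin{lemma}[Realization]\label{Lem:real}
Within the bounds of Problem~\ref{Pb}, one can compute the Gram matrix of a basis of $\mathcal M$, the action of $\A$ and $\D$ in that basis, and the coordinates of $\one$, which belongs to $\mathcal M$.
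\end{lemma}
\pf
Since $\PP(\pm1)$ are symmetric, the inner product of $\PP_\sigma\e_v$ and $\PP_\tau\e_v$ is the response to $\tau$ followed by the reverse of $\sigma$. Start with the empty word. Examine the two one-letter extensions of each retained word, and retain an extension if its vector is independent of those already retained. This is decided by a Gram determinant. At most $2n+1$ words are examined, each of length at most $n$.

The retained vectors span an invariant subspace containing $\e_v$, so they form a basis of $\mathcal M$. The measured inner products give the action of $\PP(\pm1)$, and hence that of
$$
\A=\frac{\PP(1)-\PP(-1)}{2\epsilon},\qquad \D=\frac{2\I-\PP(1)-\PP(-1)}{2\epsilon}.
$$
The orthogonal projection onto $\ker(\D-\A)=\mathbb R\one$ is a polynomial in $\D-\A$. Thus $\one\in\mathcal M$, and it is the unique vector of this null space whose inner product with $\e_v$ is one.\eop

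We call a vector of $\mathcal M$, or a matrix leaving $\mathcal M$ invariant, \emph{available} once its representation in this basis has been computed. Sums, products and inner products of available objects can be computed. We also use two simple facts.
\begin{itemize}
\item If a diagonal matrix with entries in $\{0,\ldots,n\}$ is available, then so is the projection $\vet{X}$ onto each of its level sets, by interpolation. The size of that set is $\one^T\vet{X}\one$.
\item A vector $\vet{w}$ with nonnegative integer entries is a coordinate vector if and only if $\one^T\vet{w}=1$.
\end{itemize}
The basis vectors, and all the vectors and matrices formed below, have rational entries of polynomial bit length in the vertex basis. By Cramer's rule their representations have polynomial bit length as well. It therefore suffices to count matrix operations.

\subsection{Reconstruction of locally tree-like graphs}

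This subsection is deterministic. We first specify which vertices the algorithm isolates.

\begin{definition}[Landmarks]\label{Def:land}
The \emph{marked} vertices form the smallest set of core vertices closed under the following rules.
\begin{enumerate}
\item A vertex whose color is shared by no other vertex is marked.
\item Let $y$ be marked and $k\le n$. Consider all the non-backtracking walks of length $k$ from $y$ in the core, or only those whose first step avoids a given marked neighbor of $y$. If exactly one of these walks ends at a vertex of a given color, then that vertex is marked.
\end{enumerate}
A \emph{landmark} is a marked vertex of the kernel.\eod
\end{definition}

For an integer $r\ge10$, we consider the following conditions on a graph with a nonempty kernel.
\begin{enumerate}
\item[(A1)] Every ball of radius $r^4$ in $\Gamma$ induces a subgraph with at most one cycle.
\item[(A2)] Every vertex of $\Gamma$ is within distance $r$ of a landmark.
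\item[(A3)] Every kernel edge with an endpoint within distance $r+3$ of a loop, or of a pair of parallel edges, has length at most $r^2$.
\end{enumerate}
Call a kernel vertex \emph{terminal} if it has degree three and carries a loop. Let $H$ be the simple graph obtained from $\Gamma$ by deleting the loops, merging parallel edges, and deleting the terminal vertices that are not landmarks. A terminal vertex has only one neighbor other than itself, so distances in $H$ agree with those in $\Gamma$. Put $\rho=2r+2$.

\begin{lemma}[Position of the landmarks]\label{Lem:geo}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] For every vertex $u$ of $H$ there are landmarks $a,b$ within distance $\rho$ of $u$ such that $u$ lies on a shortest path from $a$ to $b$. They can be chosen so that, whenever $d(u,x)\le4\rho$, the vertex $u$ lies on a shortest path from $x$ to $a$ or from $x$ to $b$.
\item[(b)] For every edge of $H$ there are two landmarks such that every shortest path between them in $H$ uses that edge.
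\end{enumerate}
\end{lemma}
\pf
Fix $u$ and work in the ball of radius $r^4$ about $u$ in $\Gamma$, which contains all the shortest paths considered below. Let $w$ be $u$ or a neighbor of $u$. Call an edge at $w$ \emph{outward} if it is a bridge of the ball and its far side is a tree. Since all degrees are at least three, (A1) gives at least two outward edges at $w$ if $w$ is not on a cycle of the ball, and at least one if it is.

Behind each outward edge there is a vertex at distance $r+1$ from $w$. Applying (A2) to it, we find a landmark behind that edge, within distance $2r+1$ of $w$.

(a) If $u$ is a landmark, take $a=b=u$. Otherwise, take $a$ behind an outward edge $e$ at $u$. If there is a second outward edge at $u$, take $b$ behind it. If not, then $u$ has degree three and lies on the cycle, which is not a loop since $u$ is not terminal. In that case take $b$ behind an outward edge at a neighbor of $u$ on the cycle. In both cases the bridge $e$ separates $a$ from $b$. It therefore separates any $x$ from one of them, and every path across it passes through $u$.

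(b) Let the edge be $uu'$. If $u$ is a landmark, let $a=u$. Otherwise, take $a$ behind an outward edge at $u$ other than $uu'$, if there is one. If there is none, then $uu'$ is outward at $u$, and $u$ lies on a cycle that is not a loop. In that case take $a$ behind an outward edge at a neighbor of $u$ on that cycle. Choose $a'$ for $u'$ in the same way. Every path in the ball from $a$ to $a'$ passes through both $u$ and $u'$, and a shortest path visits them consecutively.\eop

\begin{proposition}[Reconstruction from landmarks]\label{Prop:det}
There is a deterministic algorithm that, given $r$, solves Problem~\ref{Pb} at every agent of every graph satisfying (A1)--(A3).
\end{proposition}
\pf
We apply Lemma~\ref{Lem:real} and proceed in five steps.

\smallskip
\emph{Step 1: the core and its colors.} We delete leaves in rounds. Let $U$ be the current vertex set. We keep available the projection onto $U$, the degree matrix of $\G[U]$, and, for each rooted tree $\mathcal T$ that occurs, the projection onto the vertices of $U$ whose deleted descendants form $\mathcal T$. Initially $U$ is the whole vertex set and all the trees are trivial.

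The projection $\vet{X}_{\mathcal T}$ onto the leaves of $\G[U]$ of type $\mathcal T$ is then available, and so is the projection $\vet{Y}$ onto the non-leaves. Each leaf has exactly one neighbor in $U$. Hence
$$
\vet{Y}\A\,\vet{X}_{\mathcal T}\,\A\vet{Y}
$$
is \emph{diagonal}, and counts the leaves of type $\mathcal T$ at each remaining vertex. The sum of these matrices updates the degrees. Refining the old types by their level sets, discarding empty classes and merging isomorphic trees, updates the types.

After at most $n$ rounds, the projection $\vet{C}_\beta$ onto each color $\beta$ is available. So are the adjacency matrix $\A_0$ and the degree matrix of the core, the projection $\vet{K}$ onto the kernel vertices, and the projection $\vet{E}$ onto the vertices of core degree two.

\smallskip
\emph{Step 2: the landmarks and their distances.} If $\beta$ is the color of a single vertex $y$, then $\e_y=\vet{C}_\beta\one$. For the second rule of Def.~\ref{Def:land}, Property~\ref{Pr:nb} applied to the core computes the vectors $\vet{w}_k$ recursively, and we test whether $\one^T\vet{C}_\beta\vet{w}_k=1$. Equality and adjacency of marked vertices are decided by inner products. Thus $\e_a$ becomes available for every landmark $a$, after polynomially many operations.

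Now let
\begin{equation}\label{Eq:T}
\vet{T}_t=\vet{K}\A_0(\vet{E}\A_0)^t\vet{K},\qquad \vet{T}=\sum_{t=0}^n\vet{T}_t .
\end{equation}
The matrix $\vet{T}$ is nonnegative, and an off-diagonal entry is positive exactly when the two vertices are adjacent in $\Gamma$. For landmarks $a$ and $b$, the distance $d(a,b)$ is therefore the least $k$ such that $\e_a^T\vet{T}^k\e_b>0$.

\smallskip
\emph{Step 3: the graph $H$.} Put $R=\rho+2$. The \emph{profile} of a vertex $u$ of $H$ is the function $g_u(x)=\min\{R,d(u,x)\}$ on the set of landmarks. For all landmarks $a,b$ and all integers $0\le i,j\le\rho$ with $i+j=d(a,b)$, we compute the \emph{candidate}
$$
g(x)=\min\big\{R,\ \max\{d(a,x)-i,\ d(b,x)-j\}\big\}.
$$
We claim that the profiles are exactly the candidates that are maximal in the pointwise order.

First, every candidate is bounded above by a profile. Indeed, if $u$ is at position $i$ on a shortest path from $a$ to $b$, then $u$ belongs to $H$, and $g\le g_u$ by the triangle inequality.

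Second, every profile is a candidate. Take $a,b$ from Lemma~\ref{Lem:geo}(a), with $i=d(a,u)$ and $j=d(b,u)$. If $d(u,x)\le4\rho$, the inner maximum equals $d(u,x)$. Otherwise it exceeds $2\rho\ge R$, and $g(x)=g_u(x)=R$.

Third, for the same $a,b$ and any $u'\ne u$, there is $x\in\{a,b\}$ such that
\begin{equation}\label{Eq:sep}
g_{u'}(x)-g_u(x)\ \ge\ \min\{2,\,d(u,u')\}.
\end{equation}
For $d(u,u')\le4\rho$ this follows from Lemma~\ref{Lem:geo}(a) and $d(u,x)\le R-2$. For larger distances it holds because $g_{u'}(x)=R$. Hence the profiles of distinct vertices are incomparable, which proves the claim.

By~(\ref{Eq:sep}), two vertices are adjacent if and only if $\max_x|g_u(x)-g_{u'}(x)|=1$. The landmark $a$ is the vertex whose profile vanishes at $a$. We have thus recovered $H$, together with the positions of the landmarks.

\smallskip
\emph{Step 4: the paths.} For an edge $uu'$ of $H$, find landmarks $a,a'$ as in Lemma~\ref{Lem:geo}(b), with $u$ nearer to $a$. Let $i=d(a,u)$ and $j=d(u',a')$, so that $d(a,a')=i+1+j$. The only pair $(x,x')$ with $d(a,x)\le i$, $d(x,x')\le1$ and $d(x',a')\le j$ is $(u,u')$. Hence, for every matrix $\vet{X}$ supported on pairs of equal or adjacent kernel vertices,
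$$
\e_a^T\,\vet{T}^i\,\vet{X}\,\vet{T}^j\,\e_{a'}=(\vet{T}^i)_{au}\,\vet{X}_{uu'}\,(\vet{T}^j)_{u'a'},
$$
and the two outer factors are positive. If $\vet{X}$ is available, we can therefore test whether $\vet{X}_{uu'}>0$.

Find the least $t$ with $(\vet{T}_t)_{uu'}>0$. Then replace the $t+2$ projections in the expression~(\ref{Eq:T}) for $\vet{T}_t$, one at a time, by color projections contained in them, keeping the entry positive. This spells out the colors along a shortest kernel edge from $u$ to $u'$, endpoints included. Doing so for every edge of $H$ gives a colored subgraph $\mathcal C$ of the core.

\smallskip
\emph{Step 5: loops and parallel edges.} Since colors record core degrees, we know how many edges are missing from $\mathcal C$ at each vertex of $H$. We call them \emph{stubs}. By (A1), they occur in widely separated groups of three recognizable kinds:
\begin{enumerate}
\item[(i)] one stub at each of two adjacent vertices of $H$, from a missing parallel edge;
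\item[(ii)] two stubs at one vertex, from a missing loop;
\item[(iii)] a single stub, from an edge leading to a deleted terminal vertex.
\end{enumerate}
Fix a group, and a landmark $a$ within distance $r$ of one of its stubs. Let $\mathcal U$ be the colored tree of non-backtracking walks from $a$ in the core. Walks from $a$ lift uniquely to $\mathcal U$. The number of walks from the root of $\mathcal U$ that visit the colors $\beta_1,\ldots,\beta_k$ in this order is thus
\begin{equation}\label{Eq:count}
\one^T\vet{C}_{\beta_k}\A_0\cdots\vet{C}_{\beta_1}\A_0\,\e_a .
\end{equation}
By (A1), within $2r^3$ steps of $a$ the graph $\mathcal C$ is a tree and meets no other group. So $\mathcal U$ begins as this known tree with a ray issuing from each stub, and a ray does not branch before it reaches a kernel vertex.

Suppose that $\mathcal U$ is known to depth $k$ and that no ray has yet reached a kernel vertex. A walk of length $k+1$ from the root either stays within depth $k$, or runs straight to depth $k+1$. Subtracting the known contributions from~(\ref{Eq:count}) leaves the number of straight walks with the given colors that end on a ray. We evaluate it for the known color sequence of each ray, followed by each color in turn.

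This determines the next vertex of each ray. In case (i) the two known sequences differ, because one of them passes through one more kernel vertex than the other. In case (ii) they either differ, or the two rays agree so far and are interchangeable.

We continue until some ray reaches a kernel color. In cases (i) and (ii), that ray spells out the missing edge. In case (iii) it spells out the edge to the terminal vertex; we add it to $\mathcal C$ and are then in case (ii). By (A3), the depth never exceeds $(r+2)r^2<2r^3$.

The colored core is now known. Attaching the hanging trees recorded by the colors gives $\G$.\eop

\subsection{Landmarks in the giant component}

It remains to verify (A1)--(A3), and the main point is (A2). A landmark need not single out any of its neighbors. It can, however, search a distant sphere for a rare color, and there are arbitrarily many equally rare colors to try. This makes the spread of landmarks supercritical for every $c>1$.

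\begin{proposition}\label{Prop:rand}
Fix $c>1$ and let $r=\lceil\ell^{1/5}\rceil$. W.h.p.\ the giant component of $G(n,c/n)$ has a nonempty kernel and satisfies (A1)--(A3).
\end{proposition}
\pf
We work in the model of Property~\ref{Pr:dlp}, and constants may depend on $c$. W.h.p.\ the kernel has $\Theta(n)$ vertices, its maximum degree is at most $\ell$, and the average of the fourth powers of its degrees is bounded. Moreover, for $j\ge2$, the fraction of half-edges at vertices of degree $j+1$ tends to $q_j$, where $(q_j)$ is the Poisson$(c-\mu)$ law conditioned to be at least two. We condition on such a degree sequence.

\smallskip
\emph{Conditions (A1) and (A3).} If (A1) fails, then $\Gamma$ has a connected subgraph of minimum degree at least two, with $t\le4r^4+2$ edges and $t-1$ vertices. Such a subgraph has $O(t^2)$ possible shapes and maximum degree at most four. The expected number of copies of each shape is at most $C^t/n$, for a constant $C$. Since $r^4=o(\ell)$, (A1) holds w.h.p.

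The expected number of loops and parallel pairs is bounded, so w.h.p.\ there are at most $\ell$ of them. Condition (A3) then concerns $\exp(O(r\log\ell))$ edges. Each is too long with probability $\mu^{r^2}$, so (A3) holds w.h.p.

\smallskip
\emph{Rare trees and seeds.} Take a path with $2h+2$ vertices, rooted at one end, and attach a leaf to exactly $h$ of its first $2h$ vertices. This gives a family $\mathcal F_h$ of $M_h=\binom{2h}{h}$ non-isomorphic rooted trees. They have $3h+2$ vertices and no nontrivial automorphism, so they all have the same Galton--Watson probability,
$$
\pi_h=\mu^{-1}(\mu e^{-\mu})^{3h+2}.
$$
Let $N=\Theta(n)$ be the number of kernel vertices of degree three, and let $h'$ be the least integer with $N\pi_{h'}\le1/\ell$. Then $h'=\Theta(\ell)$ and $N\pi_{h'}=\Theta(1/\ell)$. The number of these vertices with a hanging tree in $\mathcal F_{h'}$ is binomial, with mean $NM_{h'}\pi_{h'}=n^{\Omega(1)}$. The expected number of them that share their color with another vertex is at most $1/\ell$ times this mean.

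Hence w.h.p.\ we can select $\lceil\ell\rceil$ kernel vertices of degree three that are marked by the first rule. We call them \emph{seeds}. Their selection is independent of the pairing, of the lengths, and of the trees at the vertices of core degree two.

\smallskip
\emph{The exploration.} We now reveal these three ingredients gradually. A kernel vertex is \emph{touched} if it is a seed or one of its half-edges has been paired. We maintain a list of \emph{active} landmarks, initially the seeds. An active vertex has degree three. Either all its half-edges are unpaired, or exactly one is paired and the core neighbor along it is marked.

Let $h$, $k$ and $B$ be constants, chosen below. In one step we remove a vertex $y$ from the list and explore forward from its unpaired half-edges. That is, we pair the remaining half-edges of every kernel vertex reached at a depth less than $k$, where depth is measured in the core, and we reveal the lengths and interior colors of the new edges. The step is aborted if it needs more than $B$ pairings. It is also aborted if a pairing hits a touched vertex, and that vertex is then removed from the list if it was active.

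If the step is not aborted, the forward non-backtracking walks of length $k$ from $y$ lead bijectively to the explored vertices at depth $k$. Call such a vertex $z$ a \emph{success} if:
\begin{itemize}
\item $z$ and its parent have core degree two, and its child has core degree three;
\item its hanging tree belongs to $\mathcal F_h$, and no other vertex at depth $k$ has its color.
\end{itemize}
A success is marked by the second rule of Def.~\ref{Def:land}. Its child is marked too, by the same rule with walks of length one, because the two core neighbors of $z$ have different colors. The child has two unpaired half-edges, and we add it to the list. A step has at most $M_h$ successes.

\smallskip
\emph{The list grows.} Consider first an ideal step, which is never aborted and in which each pairing reaches a new vertex, of degree $j+1$ with probability $q_j$. Since the lengths are geometric, the explored graph is a Galton--Watson tree. Its root has two or three children. Every other vertex has one child with probability $\mu$, and $j\ge2$ children with probability $(1-\mu)q_j$. This law has mean $\gamma>1$ and finite variance.

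Let $Z$ count the vertices at depth $k\ge2$, and let $Z'$ count those that satisfy the first condition for a success. There are constants $\kappa,C>0$, independent of $h$ and $k$, such that
$$
\mathbb E Z'\ge2\gamma^{k-2}\mu^2(1-\mu)q_2=\kappa\gamma^k,\qquad \mathbb E Z^2\le C\gamma^{2k}.
$$
The expected number of successes is at least
$$
M_h\pi_h\,\mathbb E\big[Z'(1-\pi_hZ)\big]\ \ge\ M_h\,\pi_h\gamma^k\,(\kappa-C\pi_h\gamma^k).
$$
Let $k$ be the largest integer with $C\pi_h\gamma^k\le\kappa/2$. The last expression is then at least $M_h\kappa^2/(4C\gamma)$. We fix $h$ so large that $k\ge2$ and this bound is at least $5$. Next, we fix $B$ so that the ideal step needs more than $B$ pairings with probability at most $1/M_h$.

While at most $\delta n$ vertices are touched, they carry a fraction $O(\sqrt\delta)$ of the half-edges, by the Cauchy--Schwarz inequality. For a small enough constant $\delta>0$, each actual pairing can then be coupled with an ideal one, except with probability $1/(BM_h)$. So an actual step has at least $3$ successes in conditional expectation, and it removes at most two vertices from the list.

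The size of the list thus starts at $\lceil\ell\rceil$, has bounded increments, and has drift at least one while it is positive. By Azuma's inequality, the probability that it is at most $t/2$ after $t$ steps, for some $1\le t\le\delta n/(2B)$, is at most
$$
\sum_{t\ge1}\exp\!\big(-\Omega\big((\ell+t/2)^2/t\big)\big)=o(1).
$$
We stop after $\lfloor\delta n/(2B)\rfloor$ steps. At most $\delta n$ vertices are then touched, and w.h.p.\ $\Omega(n)$ are active. Every touched vertex is within distance $B$ of a landmark.

\smallskip
\emph{Condition (A2).} The remaining half-edges are paired uniformly. Explore $\Gamma$ breadth-first from an untouched vertex $u$, until a vertex touched in the previous phase is hit. Until then, each pairing hits an active vertex with probability bounded away from zero. The probability of making $\lceil\ell^2\rceil$ pairings without a hit is $\exp(-\Omega(\ell^2))$, so w.h.p.\ this happens for no $u$.

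Under (A1), an outward edge at $u$ leads to a tree that branches at every vertex. So a ball of radius $O(\log\ell)$ about $u$ contains more than $\lceil\ell^2\rceil$ edges. Hence every $u$ is within distance $O(\log\ell)+B\le r$ of a landmark.\eop

Theorem~\ref{Th:sparse} follows from Props.~\ref{Prop:det} and~\ref{Prop:rand}. Note that the algorithm does not need to know $c$, since the constants $h$, $k$ and $B$ enter only the analysis.

\subsection{Constant values of the parameter}

\noindent\emph{Proof of Theorem~\ref{Th:const}}:
Call a core vertex \emph{flexible} if its hanging tree does not contain $v$ and is isomorphic to one of the trees $\mathcal T_1,\mathcal T_2$ of Property~\ref{Pr:mckay}. By Property~\ref{Pr:dlp}, w.h.p.\ there are $\Omega(n)$ flexible vertices.

Let $F(\lambda,t)$ be the determinant of $\lambda\I-\A+t\D$ for the tree $\mathcal T_i$, and let $F_0(\lambda,t)$ be the minor obtained by deleting the root. Neither depends on $i$. In the corresponding matrix for $\G$, eliminate the non-root vertices of a flexible tree by a Schur complement. This contributes the factor $F_0$ to the determinant. It leaves the matrix of the graph without these vertices, with $F/F_0-\lambda$ added to the diagonal entry of the root. Exchanging $\mathcal T_1$ and $\mathcal T_2$ therefore preserves both the determinant and the $(v,v)$ entry of the inverse. Since
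\begin{equation}\label{Eq:pencil}
\DL(s)=(1-s^2)\,\I-s\,(\A-s\D),
\end{equation}
the exchange preserves all the data given to the estimator.

Now condition on the roots and vertex sets of the flexible trees, and on all the edges outside them. This fixes the data. All the remaining possibilities have the same number of edges, so they are equally likely. The types of the flexible trees are thus independent, each being $\mathcal T_1$ with a fixed probability in $(0,1)$.

The number of core vertices with hanging tree $\mathcal T_1$ is an isomorphism invariant of $\G$. When there are $\Omega(n)$ flexible vertices, it takes any given value with conditional probability $O(n^{-1/2})$. Hence the estimator succeeds with probability $o(1)$.\eop

\subsection{Reconstruction of almost every graph}

In a dense graph distances carry almost no information, and we use a different method. Let $V_d$ be the set of vertices of degree $d$, let $m_d=|V_d|$, and let $\vet{\Pi}_d$ be the projection onto $V_d$. For a fixed $d$, write $\vet{b}_w=\vet{\Pi}_d\A\e_w$ for the indicator vector of the neighbors of $w$ in $V_d$. We consider the following condition.
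\begin{enumerate}
\item[(B)] Whenever $m_d\ge2$, the matrices $\vet{b}_w\vet{b}_w^T$, over the vertices $w$ of degree greater than $d$, span the space of symmetric $V_d\times V_d$ matrices.
\end{enumerate}

\begin{proposition}[Recovering the entrywise product]\label{Prop:prod}
There is a deterministic algorithm that solves Problem~\ref{Pb} at every agent of every connected graph satisfying (B).
\end{proposition}
\pf
We make all the vectors $\e_u$ available, in decreasing order of degree. If $V_d=\{u\}$, then $\e_u=\vet{\Pi}_d\one$.

If $m_d\ge2$, the vectors $\vet{b}_w$ in (B) are available by induction. They span $\mathbb R^{V_d}$, and we choose a basis among them. In that basis, solve the linear equations
$$
\vet{b}_w*\vet{b}_w=\vet{b}_w\qquad(\deg w>d)
$$
for a symmetric bilinear map $*:\mathbb R^{V_d}\times\mathbb R^{V_d}\to\mathbb R^{V_d}$. The entrywise product is a solution, because each $\vet{b}_w$ has entries in $\{0,1\}$. By (B), it is the only one.

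Start from the single vector $\vet{\Pi}_d\one$. For each $w$ in turn, split every current vector $\vet{z}$ into $\vet{z}*\vet{b}_w$ and $\vet{z}-\vet{z}*\vet{b}_w$, discarding zeros. The current vectors are always the indicators of a partition of $V_d$. Since the $\vet{b}_w$ span $\mathbb R^{V_d}$, the final partition consists of single vertices.

Once all the $\e_u$ are available, the numbers $\e_u^T\A\e_w$ give the graph.\eop

Condition (B) needs at least $\binom{m_d+1}{2}$ vertices of higher degree. For the central degrees of $G(n,1/2)$ both quantities are of order $n$, so the constants matter. We use the following standard bound; sharper spanning results of the same kind appear in~\cite{ASW}.

\begin{lemma}\label{Lem:foot}
Let $\mathcal S$ be a subspace of codimension $g\ge1$ in the symmetric $m\times m$ matrices, and let $\vet{b}$ be uniform in $\{0,1\}^m$. Then $\vet{b}\vet{b}^T\in\mathcal S$ with probability at most $(3/4)^{\lceil g/(2m)\rceil}$.
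\end{lemma}
\pf
The set $\mathcal Z$ of such $\vet{b}$ is the common zero set of a $g$-dimensional space of multilinear polynomials of degree at most two, without constant term. In the degree-lexicographic order, this space has $g$ distinct leading monomials. Each variable occurs in at most $m$ of them, so we can greedily select $j=\lceil g/(2m)\rceil$ of them with disjoint variables.

On $\mathcal Z$, a multilinear monomial divisible by a selected one is a linear combination of smaller multilinear monomials. The other multilinear monomials therefore span all functions on $\mathcal Z$. There are at most $(3/4)^j2^m$ of them, which bounds $|\mathcal Z|$.\eop

\begin{proposition}\label{Prop:span}
W.h.p.\ $G(n,1/2)$ satisfies (B).
\end{proposition}
\pf
Let $\varphi$ be the standard normal density, and put
$$
z_d=\frac{2d-n}{\sqrt n},\qquad \nu(z)=n\int_z^\infty\varphi(u)\,du,\qquad \bar m_d=2\sqrt n\,\varphi(z_d),\qquad \eta=10^{-3}.
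$$
W.h.p.\ every degree satisfies $|z_d|\le2\sqrt\ell$, and we consider only such $d$. For $|z|\le3\sqrt\ell$, the de Moivre--Laplace approximations hold uniformly with relative error $o(1)$, and $n\varphi(z)=O(\sqrt\ell\,\nu(z))$. In particular,
\begin{equation}\label{Eq:mills}
\bar m_d=O\big(\nu(z_d)\sqrt{\ell/n}\,\big).
\end{equation}

\smallskip
\emph{The degree sequence.} The following hold w.h.p.
\begin{enumerate}
\item[(a)] $m_d\le(1+\eta)\bar m_d+2\ell^2$ for all $d$.
\item[(b)] $m_d\le1$ whenever $\nu(z_d)\le n^{1/5}$.
\item[(c)] If $|z|\le3\sqrt\ell$ and $\nu(z)\ge n^{1/6}$, then at least $(1-\eta)\nu(z)$ vertices have a degree $d$ with $z_d>z$.
\end{enumerate}
Indeed, given the edges among $k\le\lceil\ell^2\rceil$ specified vertices, their degrees are independent, and each equals $d$ with probability $(1+o(1))\bar m_d/n$. The $k$-th factorial moment of $m_d$ is thus at most $((1+o(1))\bar m_d)^k$. Markov's inequality with $k=\lceil\ell^2\rceil$ gives (a). With $k=2$ and~(\ref{Eq:mills}), the expected number of pairs of vertices violating (b) is $O(n^{2/5}\sqrt{\ell/n})=o(1)$.

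For (c), two degrees depend on each other through one edge only, so the corresponding indicators have covariance $O(\varphi(z)^2/n)$. The count therefore has mean $(1+o(1))\nu(z)$ and variance $O(\nu(z)+\ell\,\nu(z)^2/n)$. Apply Chebyshev's inequality at $O(\ell)$ values of $z$ whose successive values of $\nu$ have ratio at most $1+\eta/3$, and use monotonicity in between.

We also use $\|\A-\frac12\one\one^T\|=O(\sqrt n)$, which holds w.h.p.~\cite{FK}.

\smallskip
\emph{Counting dimensions.} Fix $d$ with $\nu:=\nu(z_d)>n^{1/5}$, and a vertex set $U$ whose size $m\ge2$ obeys the bound in (a). Since $(z+u)^2/2\le z^2+u^2$,
$$
\nu(z)=n\int_0^\infty\varphi(z+u)\,du\ \ge\ \frac{n\,e^{-z^2}}{2\sqrt2}.
$$
Hence $\bar m_d^2/2=ne^{-z_d^2}/\pi\le(2\sqrt2/\pi)\,\nu<0.901\,\nu$. Together with~(\ref{Eq:mills}), this gives, for large $n$,
\begin{equation}\label{Eq:dim}
\binom{m+1}{2}\le0.91\,\nu,\qquad m\ell=o(\nu).
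\end{equation}

\smallskip
\emph{Spanning for a fixed set.} Put $\theta=n^{2/5}$. Let $W$ be the set of vertices outside $U$ whose degree in $\G-U$ exceeds $d-m/2+\theta$. Condition on $\G-U$, and suppose that $|W|\ge0.995\,\nu$. The indicators $\vet{b}_w\in\{0,1\}^U$ of the neighborhoods in $U$ of the vertices $w\in W$ are independent and uniform. Call $w$ \emph{usable} if $\vet{b}_w$ has at least $m/2-\theta$ ones. A usable vertex has degree greater than $d$. Each $w$ is usable with probability at least $1-e^{-2\theta^2/m}=1-o(1)$.

Reveal the $\vet{b}_w$ one at a time, and follow the span of the matrices $\vet{b}_w\vet{b}_w^T$ of the usable vertices. By Lemma~\ref{Lem:foot}, each vertex enlarges it with probability at least $0.99$ while its codimension is at least $40m$, and with probability at least $1/5$ while its codimension is positive.

By~(\ref{Eq:dim}) and Chernoff's bound, the first $\lfloor0.95\,\nu\rfloor$ vertices bring the codimension below $40m$, and the next $\lfloor0.04\,\nu\rfloor$ bring it to zero, except with probability $e^{-\Omega(\nu)}$. There are at most $n^m=e^{o(\nu)}$ sets $U$ of each admissible size. Hence w.h.p.\ the span is full simultaneously for all pairs $(d,U)$ as above for which $|W|\ge0.995\,\nu$.

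\smallskip
\emph{The actual degree classes.} By (a) and (b), it remains to check that $|W|\ge0.995\,\nu$ when $U=V_d$. By (c), at least $(1-\eta-o(1))\nu$ vertices have degree greater than $d+2\theta$, since $\theta\sqrt{\ell/n}\to0$. Such a vertex belongs to $W$ unless it has more than $m/2+\theta$ neighbors in $U$.

If $m\le\theta$, there are no such exceptions. If $m>\theta$, their number is at most
$$
\big\|\A-\tfrac12\one\one^T\big\|^2\,m/\theta^2=O(n^{1/5}m)=o(\nu),
$$
because in that case (a) and~(\ref{Eq:mills}) give $m=O(\nu\sqrt{\ell/n})$.\eop

Since $G(n,1/2)$ is w.h.p.\ connected, Theorem~\ref{Th:dense} follows from Props.~\ref{Prop:prod} and~\ref{Prop:span}.

\begin{remark}
The readings $y(\sigma)$ are integer multiples of $n^{-2n}$, so $O(n\log n)$ bits per reading are enough. No tolerance to larger errors is claimed. Also, Theorem~\ref{Th:sparse} concerns the success of an algorithm on a random input. It does not assert that no atypical graph has the same responses.\eod
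\end{remark}

\section{Extensions}\label{Sec:ext}

\subsection{Other values of the parameter}

The values $\pm1$ were used only in Lemma~\ref{Lem:real}. By~(\ref{Eq:pencil}), $\A$ and $\D$ are linear combinations of $\I$, $\PP(s')$ and $\PP(s'')$ whenever $s'$ and $s''$ are distinct and nonzero. Theorems~\ref{Th:sparse} and~\ref{Th:dense} therefore hold for any fixed pair of such rational values. In particular, it suffices to switch between standard consensus and an arbitrarily small fixed rational deformation of it.

\subsection{Aggregate measurements and caterpillar counts}

A \emph{caterpillar} is a tree obtained by attaching leaves to a path. If $\vet{X}$ is a product of $k$ factors, each equal to $\A$ or $\D$, then $\one^T\vet{X}\one$ is the number of homomorphisms into $\G$ from a caterpillar with $k$ edges (cf.~\cite{LL}).

\begin{proposition}
Theorems~\ref{Th:sparse} and~\ref{Th:dense} remain true if each experiment starts from the consensus state $\one$ of $\G$ and returns only the sum of the final states. They also remain true if each experiment returns the number of homomorphisms into $\G$ from a chosen caterpillar with at most $2n$ edges.
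\end{proposition}
\pf
Repeat the proof of Lemma~\ref{Lem:real} with $\one$ in place of $\e_v$. For the second statement, use $\A$ and $\D$ in place of $\PP(1)$ and $\PP(-1)$ as well. The algorithms of Props.~\ref{Prop:det} and~\ref{Prop:prod} start only from $\one$, the action of $\A$ and $\D$, and the inner product, so they apply unchanged.\eop

\section{Conclusions and future work}\label{Sec:concl}

We have shown that, with exact readings, switching the parameter of the deformed consensus protocol lets a single sensor recover a random network in polynomial time. This holds for almost every graph, and for the giant component of $G(n,c/n)$ for every fixed $c>1$, where constant values of the parameter do not suffice.

Three questions are left open. The first is to treat the edge probabilities between $c/n$ and $1/2$. The second is whether readings with inverse-polynomial noise are enough. The third arises because the obstruction in Theorem~\ref{Th:const} lies in the hanging trees: we do not know whether the core alone can be recovered in polynomial time without switching.

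\end{document}
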